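\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\CCC}{\mathrm{CCC}}
\newcommand{\Sgn}{\mathrm{Sgn}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\trp}{^{\mathsf T}}

\title{Maximum Agreement Linear Predictors without Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum agreement linear predictor (MALP) has the largest concordance correlation with the response among all linear predictors. Kim et al.\ identified it, proved that its plug-in estimator is asymptotically normal under finite fourth moments, and evaluated the asymptotic variance for normal data. This paper gives short, self-contained proofs of these results under the same hypotheses. Optimality and uniqueness follow from one product identity. Asymptotic normality follows from an exact linear equation for the estimation error, obtained by factoring a difference of two squares. The variance for normal data is then the sum of the variances of three uncorrelated scalars. No derivative is taken. The resulting formula also disproves the conjecture of Kim et al.\ that the estimated MALP always has at least the asymptotic variance of the estimated least-squares predictor.
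\end{abstract}

\tableofcontents

\section{Introduction}

When readings from one instrument are converted to the scale of another, the converted and the actual readings should lie close to the $45^\circ$ line. Pearson's correlation ignores errors of location and scale, so it does not measure this. Lin \cite{Lin} proposed the following coefficient, which does.

\begin{defn}
The concordance correlation coefficient (CCC) of square-integrable random variables $Y$ and $L$, with $\Var[Y]>0$, is
\begin{equation}\label{ccc}
\begin{aligned}
\CCC[Y,L]&=\frac{2\,\Cov[Y,L]}{\Var[Y]+\Var[L]+(\E[Y]-\E[L])^2}\\
&=1-\frac{\E[(Y-L)^2]}{\Var[Y]+\Var[L]+(\E[Y]-\E[L])^2}.
\end{aligned}
\end{equation}
\end{defn}

Kim, Chauss\'e, Bottai, Doros, Giurcanu, Luta and Pe\~na \cite{Kim} study the linear function of a covariate vector $X\in\mathbb R^p$ whose CCC with $Y$ is largest, the \emph{maximum agreement linear predictor} (MALP). Their Theorem~1 gives its form and its uniqueness. Their main result is that the estimated MALP (EMALP) is asymptotically normal (Theorem~2 and Corollary~1), with a variance that has a closed form for normal data (Proposition~4 and Corollary~4). We prove all of these statements without using any result of \cite{Kim}. The only limit theorems needed are the strong law of large numbers, the univariate central limit theorem and Slutsky's lemma.

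The idea can be seen when $p=1$. Suppose that $X$ and $Y$ have unit variances and positive correlation, so that the MALP has slope $1$. The estimated slope $\hat b$ matches the sample variances, $\hat b^2S_{XX}=S_{YY}$. Therefore
\[
\tfrac12(\hat b+1)S_{XX}\cdot(\hat b-1)=\tfrac12(S_{YY}-S_{XX}).
\]
The coefficient of $\hat b-1$ tends to $1$, and the right side is, up to centering, an average of independent terms. For general $p$, we append to this equation $p-1$ of the least-squares normal equations, which are already linear.

Section~\ref{sec:review} compares this argument with earlier ones. Section~\ref{sec:pred} identifies the MALP and defines the estimated predictors. Section~\ref{sec:asy} proves the main theorem and evaluates the variance in special cases, one of which is the counterexample. Section~\ref{sec:end} concludes.

\section{Literature Review}\label{sec:review}

Bottai et al.\ \cite{Bottai} maximized the CCC over all square-integrable predictors. Christensen \cite{Chr} showed that their solution also minimizes squared error subject to matching the mean and variance of the response; see \cite{Val} for a survey. Tyralis and Papacharalampous \cite{TP} obtained the same linear estimator as \cite{Kim} from the Kling--Gupta loss, and proved its almost sure convergence. Three existing approaches bear on the proofs given here.

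\begin{itemize}
\item[(i)] \emph{Optimization.} The MALP is found in \cite{Kim} by Lagrange multipliers, with a separate argument for uniqueness. A shorter route uses Lin's factorization of the CCC into Pearson's correlation and an accuracy factor \cite{Lin}. One bounds the first by the Cauchy--Schwarz inequality and the second by the arithmetic--geometric mean inequality, and combines the two equality cases. Theorem~\ref{thm:malp} replaces these steps by one identity. The saving is modest, since that route is already short.

\item[(ii)] \emph{The delta method.} The limit law in \cite{Kim} comes from differentiating the estimator with respect to $p^2+2p+2$ sample moments. For normal data, the resulting quadratic form is reduced in five further lemmas using Kronecker products and the commutation matrix. The first version of that paper used $U$-statistics and normal sampling theory. Our proof needs neither the Jacobian nor the covariance matrix of the sample moments. We retain the preliminary standardization of \cite{Kim}.

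\item[(iii)] \emph{Canonical correlation analysis.} The slope of the EMALP, divided by the sample standard deviation of $Y$, is the sample canonical vector of $X$ against $Y$ in the sense of Hotelling \cite{Hot}. Romanazzi \cite{Rom} derived influence functions of canonical vectors by perturbing a generalized eigenproblem. Limit laws were obtained by Anderson \cite{And} for normal data, by Fine \cite{Fine} without normality through operator and tensor methods, and by Taskinen et al.\ \cite{Tas} for elliptical data. This is the closest work to ours. The canonical coordinates used below, and the practice of working from the defining equations in those coordinates, come from this literature. We do not claim the first-order expansion of the slope as new. The simplification is that an exact identity yields the $\sqrt n$ rate and the expansion together, so no perturbation or differentiability theorem is required.
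\end{itemize}

Once the identity is available, the argument follows the familiar model-free proof for least squares, in which a matrix with a nonsingular limit multiplies the estimation error; see, for example, \cite{KBB}.

\section{The Predictors and Their Estimators}\label{sec:pred}

\subsection{MALP: Known Distribution}

Let $(Y,X)$ take values in $\mathbb R\times\mathbb R^p$ and have finite second moments. Write $\mu_Y,\mu_X$ for the means, $\sigma_Y^2=\Var[Y]$, $\Sigma_{XX}=\Cov[X,X]$ and $\Sigma_{XY}=\Sigma_{YX}\trp=\Cov[X,Y]$. As in \cite{Kim}, we assume throughout that $\Sigma_{XX}$ is nonsingular and $\Sigma_{XY}\ne0$. Without the latter condition no linear predictor has positive CCC. Put
\begin{equation}\label{malp}
\gamma=\frac{(\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY})^{1/2}}{\sigma_Y}>0,
\qquad
\tilde Y^\star(x)=\mu_Y+\frac1\gamma\,\Sigma_{YX}\Sigma_{XX}^{-1}(x-\mu_X).
\end{equation}
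The least-squares linear predictor $\tilde Y^\dagger$ is given by the same formula without the factor $1/\gamma$.

\begin{theo}[Optimality and Uniqueness]\label{thm:malp}
Every linear predictor $\tilde Y(x)=\alpha+\beta\trp x$ satisfies
\begin{equation}\label{product}
\CCC[Y,\tilde Y(X)]=\gamma\cdot\CCC[\tilde Y^\star(X),\tilde Y(X)].
\end{equation}
Hence $\tilde Y^\star$ is the unique MALP, and the maximum CCC is $\gamma$.
\end{theo}

\begin{proof}
By \eqref{malp}, $\tilde Y^\star(X)$ has the same mean and variance as $Y$, and $\Cov[X,Y]=\gamma\,\Cov[X,\tilde Y^\star(X)]$. The first form of \eqref{ccc} gives \eqref{product}. By the second form, the CCC on the right of \eqref{product} is at most $1$, with equality exactly when $\tilde Y(X)=\tilde Y^\star(X)$ almost surely. As $\Sigma_{XX}$ is nonsingular, this forces equal slopes, and then equal intercepts.
\end{proof}

\subsection{Estimated MALP: Unknown Distribution}

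Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. For scalar or vector functions $A,B$ of $(Y,X)$, write
\[
\bar A=\frac1n\sum_{i=1}^nA_i,\qquad S_{AB}=\frac1n\sum_{i=1}^nA_iB_i\trp-\bar A\bar B\trp .
\]
The EMALP at a fixed point $x_0\in\mathbb R^p$ is
\begin{equation}\label{emalp}
\hat Y^\star(x_0)=\bar Y+\frac1{\hat\gamma}\,S_{YX}S_{XX}^{-1}(x_0-\bar X),
\qquad
\hat\gamma=\left(\frac{S_{YX}S_{XX}^{-1}S_{XY}}{S_{YY}}\right)^{1/2}.
\end{equation}
Omitting $1/\hat\gamma$ gives the estimated least-squares linear predictor (ELSLP), $\hat Y^\dagger(x_0)$. Either estimator may be set to zero on samples where its formula is undefined.

\section{Asymptotic Properties of the EMALP}\label{sec:asy}

\subsection{Consistency and the Limit Law}

Standardize by
\[
V=\frac{Y-\mu_Y}{\sigma_Y},\quad
W=\Sigma_{XX}^{-1/2}(X-\mu_X),\quad
w_0=\Sigma_{XX}^{-1/2}(x_0-\mu_X),\quad
\Omega=\Cov[W,V].
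\]
Then $\|\Omega\|=\gamma$. Choose an orthogonal matrix $Q$ with first row $\Omega\trp/\gamma$, and split off the first coordinate:
\[
R=QW=\begin{bmatrix}U\\ Z\end{bmatrix},\qquad
r_0=Qw_0=\begin{bmatrix}u_0\\ z_0\end{bmatrix}.
\]
When $p=1$, all terms involving $Z$ or $z_0$ are absent. The variables $V$ and $R$ have mean zero and, with $e_1$ the first unit vector,
\begin{equation}\label{moments}
\E[V^2]=1,\qquad \E[RR\trp]=I,\qquad \E[RV]=\gamma e_1 .
\end{equation}
Substitute $Y=\mu_Y+\sigma_YV$ and $X=\mu_X+\Sigma_{XX}^{1/2}Q\trp R$ in \eqref{malp} and \eqref{emalp}. The invertible matrix $\Sigma_{XX}^{1/2}Q\trp$ cancels, leaving
\begin{equation}\label{reduced}
\tilde Y^\star(x_0)=\mu_Y+\sigma_Yu_0,\qquad
\hat Y^\star(x_0)=\mu_Y+\sigma_Y\{\bar V+\hat b\trp(r_0-\bar R)\},
\end{equation}
where $\hat b=S_{RR}^{-1}S_{RV}/\hat\gamma$ and $\hat\gamma^2=S_{VR}S_{RR}^{-1}S_{RV}/S_{VV}$.

\begin{lemm}\label{lem:exact}
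Whenever \eqref{emalp} is defined,
\begin{equation}\label{exact}
\begin{bmatrix}\frac12(\hat b+e_1)\trp S_{RR}\\[3pt] S_{ZR}\end{bmatrix}(\hat b-e_1)
=\begin{bmatrix}\frac12(S_{VV}-S_{UU})\\[3pt] S_{ZV}/\hat\gamma-S_{ZU}\end{bmatrix}.
\end{equation}
\end{lemm}

\begin{proof}
The definitions of $\hat b$ and $\hat\gamma$ give $\hat b\trp S_{RR}\hat b=S_{VV}$ and $S_{ZR}\hat b=S_{ZV}/\hat\gamma$. Subtract $e_1\trp S_{RR}e_1=S_{UU}$ from the first equation and factor the difference of squares. Subtract $S_{ZR}e_1=S_{ZU}$ from the second.
\end{proof}

\begin{theo}[Asymptotic Normality]\label{thm:main}
Suppose that $Y$ and $X$ have finite fourth moments, and let
\begin{equation}\label{psi}
\psi=(V-U)+\frac{u_0}{2}(V^2-U^2)+z_0\trp Z\left(\frac V\gamma-U\right),
\qquad \Xi(w_0)=\E[\psi^2].
\end{equation}
Then, as $n\to\infty$, $\hat Y^\star(x_0)\to\tilde Y^\star(x_0)$ almost surely, and
\[
\sqrt n\,\{\hat Y^\star(x_0)-\tilde Y^\star(x_0)\}
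=\sigma_Y\sqrt n\,\bar\psi+o_P(1)
\ \stackrel{d}{\longrightarrow}\ \mathcal N\bigl(0,\sigma_Y^2\,\Xi(w_0)\bigr).
\]
A normal law with variance zero is understood as a point mass.
\end{theo}

\begin{proof}
By the strong law and \eqref{moments}, almost surely \eqref{emalp} is defined for all large $n$, $\hat\gamma\to\gamma$, and $\hat b\to e_1$. Consistency follows from \eqref{reduced}. Also, the square matrix on the left of \eqref{exact} tends to $I$.

Each of $V$, $R$, $V^2-U^2$, $ZV$ and $ZU$ has mean zero and finite variance, so its sample mean is $O_P(n^{-1/2})$. On the right of \eqref{exact}, the centering terms of the sample covariances are therefore $O_P(n^{-1})$, and replacing $\hat\gamma$ by $\gamma$ makes an error $o_P(1)S_{ZV}=o_P(n^{-1/2})$. Solving \eqref{exact} gives
\begin{equation}\label{slope}
\hat b-e_1=\bar\xi+o_P(n^{-1/2}),\qquad
\xi=\begin{bmatrix}\frac12(V^2-U^2)\\[3pt] Z(V/\gamma-U)\end{bmatrix}.
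\end{equation}
Since $\psi=V-U+r_0\trp\xi$, equation \eqref{reduced} yields
\[
\frac{\hat Y^\star(x_0)-\tilde Y^\star(x_0)}{\sigma_Y}
=\bar V-\bar U+(\hat b-e_1)\trp(r_0-\bar R)=\bar\psi+o_P(n^{-1/2}).
\]
The variable $\psi$ has mean zero and finite variance, so the central limit theorem and Slutsky's lemma complete the proof.
\end{proof}

\begin{rmk}[Agreement with the variance in \cite{Kim}]
There, $\Xi(w_0)$ is written as $J\Gamma J\trp$, where $\Gamma$ is the covariance matrix of $T^*=(V,W\trp,V^2,(W\otimes W)\trp,VW\trp)\trp$ and, with $\omega=\Omega/\gamma$,
\[
J=\Bigl[\,1,\ \ -\omega\trp,\ \ \frac{u_0}2,\ \ \frac{u_0}2(\omega\otimes\omega)\trp-(\omega\otimes w_0)\trp,\ \ \frac{(w_0-u_0\omega)\trp}{\gamma}\,\Bigr].
\]
Because $\omega\trp W=U$ and $w_0\trp W=u_0U+z_0\trp Z$,
\[
JT^*=V-U+\frac{u_0}2V^2+\frac{u_0}2U^2-U(u_0U+z_0\trp Z)+\frac{V z_0\trp Z}{\gamma}=\psi .
\]
Thus $J\Gamma J\trp=\E[\psi^2]$. This translation of notation is not used in any proof below.
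\end{rmk}

For later comparison, we recall the classical result for the ELSLP. The residual $D=V-\gamma U$ is uncorrelated with $R$, and $S_{RV}=\gamma S_{RR}e_1+S_{RD}$. Hence
\[
\frac{\hat Y^\dagger(x_0)-\tilde Y^\dagger(x_0)}{\sigma_Y}=\bar D+(r_0-\bar R)\trp S_{RR}^{-1}S_{RD}.
\]
Up to $o_P(n^{-1/2})$, this is the sample mean of $D(1+r_0\trp R)$. So the ELSLP obeys the same kind of limit law, with $\Xi(w_0)$ replaced by
\begin{equation}\label{ls}
\Xi_{\LS}(w_0)=\E\bigl[(V-\gamma U)^2(1+r_0\trp R)^2\bigr].
\end{equation}

\subsection{Special Cases}

\subsubsection{Case of One Covariate}

\begin{prop}\label{prop:one}
Let $p=1$, let $\rho$ be the correlation of $Y$ and $X$, and put $\eta_{a,b}=\E[V^aW^b]$. Then
\[
\Xi(w_0)=2(1-\gamma)+\frac{w_0^2}{4}(\eta_{4,0}+\eta_{0,4}-2\eta_{2,2})
+\Sgn(\rho)\,w_0(\eta_{3,0}-\eta_{1,2})+w_0(\eta_{0,3}-\eta_{2,1}).
\]
\end{prop}

\begin{proof}
With $s=\Sgn(\rho)$, we have $U=sW$ and $u_0=sw_0$. Square $\psi=(V-sW)+\frac12sw_0(V^2-W^2)$ and take expectations.
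\end{proof}

This is Proposition~2 of \cite{Kim}.

\subsubsection{Case of Normal Data in Any Dimension}

\begin{prop}\label{prop:mvn}
If $(Y,X)$ is multivariate normal, then
\begin{align}
\Xi(w_0)&=(1-\gamma^2)\left\{\frac2{1+\gamma}+u_0^2+\frac{\|z_0\|^2}{\gamma^2}\right\}\label{mvn}\\
&=(1-\gamma^2)\left\{\frac2{1+\gamma}+\frac{\|w_0\|^2}{\gamma^2}-\frac{1-\gamma^2}{\gamma^4}(\Omega\trp w_0)^2\right\}.\nonumber
\end{align}
\end{prop}

\begin{proof}
By \eqref{moments}, the centered, jointly normal variables $V-U$, $V+U$ and $Z$ are uncorrelated, hence independent, and $\Var[V\pm U]=2(1\pm\gamma)$. The three terms of $\psi$ in \eqref{psi} are uncorrelated, since the product of the first two is linear in $V+U$ and the other two products are linear in $Z$. By independence, their variances are
\[
2(1-\gamma),\qquad \frac{u_0^2}{4}\cdot2(1-\gamma)\cdot2(1+\gamma),\qquad \|z_0\|^2\left(\frac1{\gamma^2}-1\right).
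\]
Their sum is \eqref{mvn}. For the second form, substitute $\|z_0\|^2=\|w_0\|^2-u_0^2$ and $u_0=\Omega\trp w_0/\gamma$.
\end{proof}

This is Proposition~4 of \cite{Kim}. With Theorem~\ref{thm:main} and $\Omega\trp w_0=\Sigma_{YX}\Sigma_{XX}^{-1}(x_0-\mu_X)/\sigma_Y$, it gives their Corollary~4. For normal data $V-\gamma U$ is independent of $R$, so \eqref{ls} equals $(1-\gamma^2)(1+u_0^2+\|z_0\|^2)$. Since $\gamma\le1$, comparing term by term with \eqref{mvn} recovers their inequality $\Xi(w_0)\ge\Xi_{\LS}(w_0)$.

\subsubsection{Case of Two Groups}

Kim et al.\ \cite[Section 4.1]{Kim} conjecture that this inequality holds without normality. It fails in the two-group model of their Section~4.3.3.

\begin{prop}\label{prop:counter}
Let $X\sim\mathrm{Bernoulli}(1/2)$ and $Y=\alpha+\beta X+\sigma\epsilon$, where $\beta\ne0$, $\sigma>0$, and $\epsilon\sim\mathcal N(0,1)$ is independent of $X$. Then $\gamma^2=\beta^2/(\beta^2+4\sigma^2)$ and, at both $x_0=0$ and $x_0=1$,
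\[
\Xi(w_0)-\Xi_{\LS}(w_0)=\tfrac12(1-\gamma)^2(1-2\gamma-\gamma^2).
\]
This is negative whenever $\gamma>\sqrt2-1$.
\end{prop}

\begin{proof}
The value of $\gamma$ follows from $\Var[X]=1/4$, and it is less than $1$. Here $U=\pm1$ with equal probabilities, $V=\gamma U+\sqrt{1-\gamma^2}\,\epsilon$, and $w_0^2=1$. All third moments vanish by symmetry. Moreover $\eta_{0,4}=\eta_{2,2}=1$ and
\[
\eta_{4,0}=\gamma^4+6\gamma^2(1-\gamma^2)+3(1-\gamma^2)^2=3-2\gamma^4 .
\]
Proposition~\ref{prop:one} gives $\Xi(w_0)=2(1-\gamma)+\frac12(1-\gamma^4)$, while \eqref{ls} gives $\Xi_{\LS}(w_0)=2(1-\gamma^2)$. The difference is $\frac12\{(1-2\gamma)^2-\gamma^4\}$, which factors as stated.
\end{proof}

The symmetric setting simulated in \cite[Section 5.3]{Kim} has $\beta=\sigma=2$, so $\gamma=1/\sqrt5$. It is a counterexample, although a narrow one: $\Xi(w_0)\approx1.586$ and $\Xi_{\LS}(w_0)=1.6$.

\section{Concluding Remarks}\label{sec:end}

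Both theorems rest on the same facts. The MALP has the mean and variance of the response, and its covariances with $X$ are those of the response divided by $\gamma$. In the population these facts give \eqref{product}, and in the sample they give \eqref{exact}. They also explain the closed form \eqref{mvn}, whose three terms come from estimating the level of the predictor, the length of its slope vector, and the direction of that vector. Only the last term becomes large when the correlation is weak.

Two questions are left open here. The first is to describe natural classes of distributions, beyond the normal, for which $\Xi(w_0)\ge\Xi_{\LS}(w_0)$ at every $w_0$. The second concerns the regime in which $\gamma$ is of order $n^{-1/2}$. Identity \eqref{exact} remains valid there, but its matrix need not converge to $I$.

\begin{thebibliography}{99}

\bibitem{And} Anderson, T. W. (1999). Asymptotic theory for canonical correlation analysis. \emph{J. Multivariate Anal.} \textbf{70}, 1--29.

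\bibitem{Bottai} Bottai, M., Kim, T., Lieberman, B., Luta, G. and Pe\~na, E. (2022). On optimal correlation-based prediction. \emph{Amer. Statist.} \textbf{76}, 313--321.

\bibitem{Chr} Christensen, R. (2022). Comment on ``On optimal correlation-based prediction,'' by Bottai et al. \emph{Amer. Statist.}

\bibitem{Fine} Fine, J. (2003). Asymptotic study of canonical correlation analysis: from matrix and analytic approach to operator and tensor approach. \emph{SORT} \textbf{27}, 165--174.

\bibitem{Hot} Hotelling, H. (1936). Relations between two sets of variates. \emph{Biometrika} \textbf{28}, 321--377.

\bibitem{Kim} Kim, T., Chauss\'e, P., Bottai, M., Doros, G., Giurcanu, M., Luta, G. and Pe\~na, E. A. Maximum agreement linear predictors. arXiv:2304.04221. First posted in April 2023; numbering refers to the revised version with this title.

\bibitem{KBB} Kuchibhotla, A. K., Brown, L. D. and Buja, A. (2018). Model-free study of ordinary least squares linear regression. arXiv:1809.10538.

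\bibitem{Lin} Lin, L. I.-K. (1989). A concordance correlation coefficient to evaluate reproducibility. \emph{Biometrics} \textbf{45}, 255--268.

\bibitem{Rom} Romanazzi, M. (1992). Influence in canonical correlation analysis. \emph{Psychometrika} \textbf{57}, 237--259.

\bibitem{Tas} Taskinen, S., Croux, C., Kankainen, A., Ollila, E. and Oja, H. (2006). Influence functions and efficiencies of the canonical correlation and vector estimates based on scatter and shape matrices. \emph{J. Multivariate Anal.} \textbf{97}, 359--384.

\bibitem{TP} Tyralis, H. and Papacharalampous, G. (2026). Kling--Gupta linear regression. arXiv:2606.09391.

\bibitem{Val} Vallejos, R. (2026). Agreement coefficients for continuous variables: a review. arXiv:2604.22965.

\end{thebibliography}

\end{document}
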